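# Spectral form factor of the β-ensemble without time averaging, and its decay in the correlation void

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spectral form factor (SFF) of the β-ensemble at individual times, for the Gaussian potential and for every one-cut regular polynomial potential. For any fixed β > 0, the trace of the evolution operator, centered and taken with a smooth bulk filter, is asymptotically a complex Gaussian variable. Its variance is a local average of the form factor of the Sine-β process. This holds at all diverging times up to a fixed multiple of the Heisenberg time, provided the filter avoids the energies where the dimensionless time τ is a positive integer. For β ≤ 2, the connected SFF converges without any filter, uniformly over all times. In the nonergodic phase β = N^(−γ), 0 < γ < 1, the bulk two-level form factor is β/(β + 2τ), with vanishing relative error at all diverging times up to any power of N. It therefore decays as 1/τ across the correlation void. The main tool for fixed β is a closed linear loop equation for a ratio of characteristic polynomials.

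## I. Introduction

The late-time dynamics of an isolated quantum system reflects the correlations among its energy levels, and the spectral form factor (SFF) is the standard way to read them off. In a chaotic system the SFF falls to a dip, rises along a ramp, and reaches a plateau near the Heisenberg time. The β-ensemble allows the strength of these correlations to be varied continuously. Its levels have the joint density

$$
P(E_1,\dots,E_N)\propto\prod_{i<j}|E_i-E_j|^{\beta}\prod_j e^{-\frac{\beta N}{2}V(E_j)} . \tag{1}
$$

For $V(x)=x^2/2$, this is the rescaled spectrum of a disordered chain with inhomogeneous hopping [1].

Roy, Das, Ghosh and Khaymovich [2] studied the SFF of this chain in the nonergodic phase $\beta=N^{-\gamma}$, $0<\gamma<1$; see also [3]. They found that it equilibrates at a dimensionless time $\tau\sim\beta$, and named the window $\beta\ll\tau<1$ the *correlation void*. A picture of independent blocks, each following the Gaussian orthogonal ensemble (GOE), led them to the two-level form factor $b_2^{\rm GOE}(\tau/\beta)$. This function decays as $\tau^{-2}$, whereas their numerical decay exponent decreases with $\gamma$.

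Even for fixed $\beta$, the SFF is much less well understood than the local level statistics. If $\rho$ is the density of states and $K_\beta$ is the form factor of the Sine$_\beta$ process, the connected SFF is expected to satisfy

$$
N\mathcal K_c(t)\approx\int\rho(x)\,K_\beta\Big(\frac{t}{2\pi N\rho(x)}\Big)dx . \tag{2}
$$

Brézin and Hikami obtained this for the Gaussian unitary ensemble [4], and other classical ensembles have been treated by exact formulas [5]. For Wigner matrices, the results of [6] cover a part of the ramp far below the Heisenberg time. Much is known about $K_\beta$ and the pair correlation of Sine$_\beta$ [7,8], and bulk universality holds for all $\beta$ [9,10].

Universality gives Eq. (2) only after averaging $t$ over a window of order $N$. At a single time, all $N^2$ pairs of levels enter with weights of modulus one, and their sum is needed with an error $o(N)$. To our knowledge, Eq. (2) had not been proved at a single time of order $N$ for any $\beta\notin\{1,2,4\}$, even for the Gaussian potential.

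In this work we prove Eq. (2), uniformly in time, for all $\beta\le2$ and all one-cut regular polynomial potentials. For arbitrary $\beta>0$ we prove its version with a bulk filter, away from integer values of $\tau$, together with the limiting distribution of the SFF. In the nonergodic phase we show that the bulk two-level form factor is $\beta/(\beta+2\tau)$.

The same crossover function appears in the variance of smooth mesoscopic statistics, found by Dworaczek Guera, Lambert and Peilen [11]. Inside the void, their result gives the Poisson value to leading order. Ours identifies the small deviation from that value at each time.

Sec. II defines the model and states the theorems. Sec. III derives the closed loop equation and recalls a negative correlation inequality. Sec. IV treats the SFF at fixed $\beta$, Sec. V treats the correlation void, and Sec. VI concludes.

## II. β-ensemble

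### A. Model and known estimates

Throughout, $V$ is a polynomial of even degree with positive leading coefficient, and it is *one-cut regular*. This means that its equilibrium density is $\rho(x)=r(x)\sqrt{(x-a)(b-x)}$ with $r>0$ on $[a,b]$, and that $V(x)-2\int\ln|x-y|\rho(y)dy$ attains its minimum only on $[a,b]$. The Gaussian potential is an example.

We write $\kappa=\beta/2$ and $\mathbb N=\{1,2,\dots\}$. The ensemble average is $\langle\cdot\rangle$, and $\|\cdot\|_p$ is the corresponding $L^p$ norm. We put $X[g]=\sum_jg(E_j)$ and define the mean level density $n$ by $\langle X[g]\rangle=\int gn$. Let

$$
S(z)=\sum_j\frac1{z-E_j},\qquad m(z)=\int\frac{\rho(x)\,dx}{z-x},\qquad G=S-Nm,
$$

$$
h_z(x)=\frac{V'(z)-V'(x)}{z-x},\qquad R(z)=X[h_z]-N\int h_z\rho .
$$

The equilibrium conditions give

$$
m^2-V'm+\int h_z\rho=0,\qquad V'(z)-2m(z)=2\pi i\rho(z). \tag{3}
$$

The second identity holds just above $(a,b)$, with $\rho$ continued analytically.

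For fixed $\beta>0$ and a compact interval $J\subset(a,b)$, we use two known results.

**(L) Local law** [12]. There is $y_0>0$ such that, for every $p\ge1$, $x\in J$ and $0<|\eta|\le2y_0$,

$$
\|G(x+i\eta)\|_p\le C_p/|\eta|,\qquad\|R(x+i\eta)\|_p\le C_p .
$$

**(U) Universality.** Let $\mathcal X_x=\{N\rho(x)(E_j-x)\}_j$, and let $\mathcal X$ be the Sine$_\beta$ process of unit density. If $\Psi$ is bounded and continuous, with the vague topology on configurations, then

$$
\int_J\Psi(x,\mathcal X_x)\,dx\to\int_J\mathbb E\,\Psi(x,\mathcal X)\,dx\quad\text{in probability.}
$$

This follows from the large deviation principle of Leblé and Serfaty and the uniqueness theorem of Erbar, Huesmann and Leblé [13].

By (L), the number of levels in any subinterval of $J$ of length $1/N$ has bounded moments. By truncation, (U) therefore extends, with convergence in $L^1$, to sums over pairs of levels whose kernel is continuous and decays as the inverse square of the unfolded distance.

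### B. Main results

For a real filter $\varphi$, define

$$
Z(t)=\sum_j\varphi(E_j)e^{-itE_j},\qquad
\tilde Z(t)=Z(t)-N\int\varphi(x)\rho(x)e^{-itx}dx,
$$

$$
\mathcal K(t)=\frac{\langle|Z(t)|^2\rangle}{N^2},\qquad
\mathcal K_c(t)=\frac{\operatorname{Var}Z(t)}{N^2},\qquad
\tau(x)=\frac{t}{2\pi N\rho(x)} .
$$

The unfiltered SFF corresponds to $\varphi=1$. If $\varphi\in C_c^\infty((a,b))$, then $Z-\tilde Z=O(Nt^{-k})$ for every $k$, so the centering is irrelevant once $t\ge N^\epsilon$.

Let $Y_2$ be the two-level cluster function of Sine$_\beta$, and set

$$
K_\beta(\tau)=1-\int Y_2(r)e^{2\pi i\tau r}dr .
$$

A priori this is a distribution. Our proof shows that it is a continuous function on $(0,\infty)\setminus\mathbb N$. We put $K_\beta(0)=0$.

**Theorem 1 (any fixed β).** Fix $\beta>0$ and $\varphi\in C_c^\infty((a,b))$. Let $t=t_N\to\infty$ with $t/(2\pi N)\to\theta\in[0,\infty)$, and assume that $\theta/\rho(x)\notin\mathbb N$ on $\operatorname{supp}\varphi$. Then $\tilde Z(t)/\sqrt t$ converges, in law and with all moments, to a centered, rotation invariant complex Gaussian variable of variance

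$$
\sigma^2=\frac1{2\pi\theta}\int\varphi^2\rho\,K_\beta(\theta/\rho)\,dx\quad(\theta>0),\qquad
\sigma^2=\frac1{\pi\beta}\int\varphi^2dx\quad(\theta=0).
$$

In particular, for $\theta>0$ and every $k\in\mathbb N$,

$$
N^{-k}\langle|Z(t)|^{2k}\rangle\to k!\Big(\int\varphi^2\rho\,K_\beta(\theta/\rho)\,dx\Big)^k .
$$

The case $k=1$ is the full SFF, including its disconnected part. The case $k=2$ is the 4-point SFF.

**Theorem 2 (all times, no filter needed).** Fix $0<\beta\le2$. Then $0\le K_\beta\le1$ on $(0,\infty)\setminus\mathbb N$. For every bounded continuous $\varphi$, including $\varphi=1$,

$$
\lim_{N\to\infty}\ \sup_{t\ge0}\Big|N\mathcal K_c(t)-\int\varphi(x)^2\rho(x)K_\beta(\tau(x))\,dx\Big|=0 .
$$

The plateau value of $\operatorname{Var}Z(t)$ is $\int\varphi^2n$. The two-level form factor measures the distance from it,

$$
\mathcal Y(t)=\int\varphi^2n-\operatorname{Var}Z(t).
$$

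**Theorem 3 (correlation void).** Let $\beta=\beta_N$ satisfy $N\beta\to\infty$ and $\beta\ln N\to0$. Let $t=t_N\to\infty$ with $\beta\ln t\to0$. For every nonzero $\varphi\in C_c^\infty((a,b))$,

$$
\frac{\mathcal Y(t)}N=(1+o(1))\int\varphi(x)^2\rho(x)\,\frac{\beta}{\beta+2\tau(x)}\,dx .
$$

For $\beta=N^{-\gamma}$ with $0<\gamma<1$, this covers the whole void and all later times up to any power of $N$.

## III. Energy correlation

### A. A closed loop equation

For a smooth vector field $\zeta=(\zeta_j)$ on the space of levels, put

$$
\mathcal D[\zeta]=\sum_j\big(\partial_j\zeta_j-\kappa NV'(E_j)\zeta_j\big)+\kappa\sum_{i\ne j}\frac{\zeta_i-\zeta_j}{E_i-E_j}.
$$

The density (1) has an integrable gradient for every $\beta>0$. For the bounded smooth fields and polynomially bounded observables used below, integration by parts gives

$$
\langle\mathcal D[\zeta]\,F\rangle=-\Big\langle\sum_j\zeta_j\,\partial_jF\Big\rangle . \tag{4}
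$$

Writing a linear statistic as $\mathcal D[\zeta]$ plus a small remainder is the usual route to Gaussian fluctuations [14]. With $\zeta_j$ a function of $E_j$ alone, the remainder is a quadratic statistic, which is not small at the Heisenberg time. We remove it by letting $\zeta_j$ depend on the other levels as well.

For $x\in J$, $0<\eta\le y_0$ and $0\le y\le y_0$, set $v=x+i\eta$, $u=v+iy$ and

$$
\Omega(x,y)=\exp\Big(-\kappa\int_v^uG(z)\,dz\Big)
=e^{\kappa N\int_v^um}\prod_j\Big(\frac{v-E_j}{u-E_j}\Big)^{\kappa}.
$$

It is known from conformal field theory and from Selberg-type integrals that the power $-\beta/2$ of a characteristic polynomial leads to second-order differential equations [15]. We use this fact in the following form, which holds for each configuration.

**Lemma 1.** One has

$$
\mathcal D\Big[\Big(\frac{\Omega}{u-E_j}\Big)_j\Big]
=-\frac1\kappa\partial_y^2\Omega+2\pi N\rho(u)\,\partial_y\Omega+\frac iy\,\partial_x\Omega+N\varepsilon\,\Omega, \tag{5}
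$$

where $\varepsilon=\kappa R(u)-m'(u)+\kappa\frac{m(u)-m(v)}{u-v}$ is bounded in every $L^p$.

*Proof.* The field $1/(u-E_j)$ has

$$
\mathcal D=\kappa S(u)^2+(\kappa-1)S'(u)-\kappa NV'(u)S(u)+\kappa NX[h_u].
$$

Also,

$$
\sum_j\frac{\partial_j\ln\Omega}{u-E_j}=-\kappa S'(u)+\kappa\,\frac{S(u)-S(v)}{u-v}.
$$

Add these expressions, substitute $S=Nm+G$, and use Eq. (3). The left side of Eq. (5), divided by $\Omega$, becomes

$$
\kappa G(u)^2-G'(u)-2\pi i\kappa N\rho(u)G(u)+\kappa\frac{G(u)-G(v)}{iy}+N\varepsilon .
$$

The claim follows from $\partial_y\Omega=-i\kappa G(u)\Omega$ and $\partial_x\Omega=-\kappa(G(u)-G(v))\Omega$. The bound on $\varepsilon$ follows from (L). ∎

Eq. (5) is linear in $\Omega$, so it can be inverted. Introduce the scaled height

$$
s=2\pi\kappa N\rho(x)\,y .
$$

Each factor $(v-E_j)/(u-E_j)$ has modulus at most one. Decrease $y_0$ so that $|\operatorname{Im}m(x+i\eta')|\le\frac32\pi\rho(x)$ for $x\in J$ and $0<\eta'\le2y_0$. Then

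$$
|\Omega|\le e^{3s/4},\qquad
\|\partial_y\Omega\|_p\le\frac{Ce^{3s/4}}{\eta+y},\qquad
\|\Omega-1\|_p\le\frac{Cy}{\eta}\,e^{3s/4}. \tag{6}
$$

The first bound is deterministic, and the other two follow from it and (L).

Let $U$ be Tricomi's confluent hypergeometric function, and put

$$
w_\tau(s)=\Gamma(1-\tau)\,e^{-s}\,U(-\tau,0,s).
$$

By the standard properties of $U$ [16],

$$
w_\tau''+w_\tau'+\frac\tau s\,w_\tau=0,\qquad w_\tau(0)=1,\qquad w_0(s)=e^{-s},
$$

and $sw_\tau'(s)\to0$ as $s\to0$. For $\tau$ in a compact set $\Theta\subset[0,\infty)\setminus\mathbb N$,

$$
|w_\tau|+|\partial_\tau w_\tau|+|sw_\tau'|\le Ce^{-7s/8}. \tag{7}
$$

The poles of $\Gamma(1-\tau)$ are the reason why integer times are excluded in Theorem 1.

Below, $w$ means $w_{\tau(x)}(s)$, and $\iint$ means $\int dx\int_0^{y_0}dy$. We choose $J$ and $y_0$ so that $J$ contains the $y_0$-neighborhood of $\operatorname{supp}\varphi$.

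**Proposition 2.** Fix $\beta>0$, $\varphi\in C_c^\infty((a,b))$, a set $\Theta$ as above, and $M>1$. Suppose that $\tau(x)\in\Theta$ on $\operatorname{supp}\varphi$, that $\eta\le y_0$, and that $M^{-1}\le t\eta\le M$. Define

$$
\zeta_j=\frac1{2\pi}\iint e^{-itv}\,\varphi\,w\,\frac{\Omega}{u-E_j}.
$$

Then, in every $L^p$ and uniformly in $N$, $t$ and $\eta$,

$$
\tilde Z(t)=-\mathcal D[\zeta]+O(1). \tag{8}
$$

For bounded $t\ge0$, one has $\tilde Z(t)=O(1)$ in every $L^p$.

*Proof.* Extend $\varphi(x)e^{-itx}$ to $z=x+i\eta'$ as $(\varphi(x)+i\eta'\varphi'(x))e^{-itz}$. Apply the Cauchy–Pompeiu formula in the strip $-y_0<\eta'<\eta$, where $|e^{-itz}|\le e^M$.

The $\bar\partial$-derivative of the extension is $O(|\eta'|)$, so the area term is $O(1)$ by (L). The lower boundary and the $\varphi'$ term on the upper boundary are also $O(1)$. Hence

$$
\tilde Z(t)=\frac i{2\pi}\int\varphi(x)e^{-itv}G(v)\,dx+O(1). \tag{9}
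$$

For bounded $t$, taking $\eta=y_0$ proves the last assertion.

Now multiply Eq. (5) by $e^{-itv}\varphi w$ and integrate. We use Eqs. (6) and (7), together with $\int e^{-s/8}dy=O(1/N)$.

- The term $N\varepsilon\Omega$ contributes $O(1)$.
- Replacing $\rho(u)$ by $\rho(x)$ costs $O(1)$, because $|\rho(u)-\rho(x)|\le C(\eta+y)$.
- In the term $(i/y)\partial_x(\Omega-1)$, we integrate by parts in $x$. The derivative of $e^{-itv}$ gives $-(t/y)(\Omega-1)$. The derivative of $\varphi w$ contributes $O(1/(N\eta))$, which is $O(1)$ since $t\le CN$.

Thus

$$
2\pi\mathcal D[\zeta]=\iint e^{-itv}\varphi\,w\Big(-\frac1\kappa\partial_y^2+2\pi N\rho(x)\partial_y-\frac ty\Big)(\Omega-1)+O(1).
$$

By its differential equation, $w$ is annihilated by the adjoint of the operator in parentheses. Integration by parts in $y$ therefore leaves only boundary terms. Those at $y_0$ are exponentially small in $N$. At $y=0$ only $\kappa^{-1}\partial_y\Omega(x,0)=-iG(v)$ survives. Comparison with Eq. (9) proves Eq. (8). ∎

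### B. Negative correlations for β ≤ 2

The next inequality comes from the theory of Lorentzian polynomials and local spectral expansion [17]. Zhang [18] recently applied this theory to the Gaussian β-ensemble. We include a short proof of the form that we need.

Let $F$ be a symmetric, square integrable observable that is also defined for $N-1$ levels. Let $\Delta_jF$ be $F$ minus its value with $E_j$ deleted.

**Lemma 3.** For $0<\beta\le2$,

$$
\operatorname{Var}F\le\mathcal E(F):=\Big\langle\sum_j|\Delta_jF|^2\Big\rangle,
\qquad\text{in particular}\qquad
\operatorname{Var}X[g]\le\int|g|^2n. \tag{10}
$$

The same holds after conditioning on the positions of some levels.

*Proof.* Take the levels unordered. Conditioning on some of them gives an ensemble of the same type with another one-particle weight. We first show, for all these weights, that $\operatorname{Cov}(g(E_1),g(E_2))\le0$.

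Let $\Pi g(x)=\langle g(E_2)\mid E_1=x\rangle$. This is a self-adjoint contraction, and its only fixed vectors are the constants.

For two levels, the kernel $|x-y|^\beta$ is nonpositive on signed measures of total mass zero, by Schoenberg's theorem. So $\Pi$ has at most one positive direction, which proves the claim.

For more levels, condition on $E_3$ and use induction. This gives $\Pi\le\Pi^2$, so $\Pi$ has no spectrum in $(0,1)$. Hence $\Pi\le0$ on functions of mean zero.

Next let $F_k=\langle F\mid E_1,\dots,E_k\rangle$ and $d_k=\langle|F_k-F_{k-1}|^2\rangle$. Given the first $k-1$ levels, write $F_k-F_{k-1}=g(E_k)$. Symmetry and the covariance inequality give

$$
2d_k=\big\langle(F_{k+1}-F_{k-1})\,\overline{(g(E_k)+g(E_{k+1}))}\big\rangle\le\sqrt{d_k+d_{k+1}}\,\sqrt{2d_k}.
$$

Thus $d_k\le d_{k+1}$, and $\operatorname{Var}F\le Nd_N\le N\langle|\Delta_NF|^2\rangle$. ∎

## IV. Spectral form factor

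### A. Moment identity

Work under the assumptions of Proposition 2, and put

$$
A_+=\sum_j\zeta_j\,\partial_j\bar Z,\qquad A_-=\sum_j\zeta_j\,\partial_jZ .
$$

Eqs. (4) and (8) give, for $k\ge1$ and $l\ge0$,

$$
\langle\tilde Z^k\bar{\tilde Z}^l\rangle
=l\,\langle A_+\tilde Z^{k-1}\bar{\tilde Z}^{l-1}\rangle
+(k-1)\langle A_-\tilde Z^{k-2}\bar{\tilde Z}^{l}\rangle
+O\big(\|\tilde Z\|_{k+l}^{k+l-1}\big). \tag{11}
$$

To express $A_\pm$, define

$$
T_t(x,y)=\int_{-t}^\infty e^{irv-(r+t)y}\,Z(r)\,dr .
$$

Plancherel's theorem bounds $\int|T_{\pm t}|^2dx$ by a constant times

$$
\int e^{-2\eta|r|}|Z(r)|^2dr
=\sum_{i,j}\frac{4\eta\,\varphi(E_i)\varphi(E_j)}{4\eta^2+(E_i-E_j)^2}
\le C\int\varphi_\eta(x)^2\,|\operatorname{Im}S(x+i\eta)|^2dx, \tag{12}
$$

where $\varphi_\eta(x)=\max_{|x'-x|\le\eta}|\varphi(x')|$. The last step uses $2|\varphi(E_i)\varphi(E_j)|\le\varphi(E_i)^2+\varphi(E_j)^2$ and Harnack's inequality. It also uses that at most $2\eta|\operatorname{Im}S(x+i\eta)|$ levels lie within distance $\eta$ of $x$.

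Since $N\eta$ is bounded below, (L) shows that the right side of Eq. (12) is $O(N^2\int\varphi_\eta^2)$ in every $L^p$.

Inserting $1/(u-E_j)=-i\int_0^\infty e^{ir(u-E_j)}dr$ into $\zeta_j$ gives

$$
A_+=\frac t{2\pi}\iint\varphi\,w\,\Omega\,T_t+O(1),\qquad
A_-=-\frac t{2\pi}\iint e^{-2itv}\varphi\,w\,\Omega\,T_{-t}+O(1). \tag{13}
$$

The errors come from differentiating the filter in $Z$. They are bounded using Eq. (12) with $\varphi'$ in place of $\varphi$.

Since $|w\Omega|\le Ce^{-s/8}$, the Cauchy–Schwarz inequality in $x$ yields

$$
\|A_\pm\|_p\le Ct\int\varphi_\eta^2+O(1). \tag{14}
$$

The constant $C$ depends on the filter only through $J$ and $\Theta$. Eq. (11) with $k=l$ now gives

$$
\|\tilde Z(t)\|_p=O(\sqrt t),\qquad\langle|\tilde Z(t)|^2\rangle=\langle A_+\rangle+O(\sqrt t). \tag{15}
$$

To prove Theorem 1, it remains to show that

$$
A_+/t\to\sigma^2,\qquad A_-/t\to0\qquad\text{in probability.} \tag{16}
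$$

Indeed, Eq. (14) upgrades this to convergence in every $L^p$. Eq. (11) then becomes the moment recursion of the complex Gaussian law.

### B. The ramp

Suppose $\theta=0$, and take $\eta=1/t$. For a small fixed $\epsilon>0$, Eq. (15) and the last assertion of Proposition 2 give $\langle|\tilde Z(r)|^2\rangle\le C(1+|r|)$ for $|r|\le\epsilon N$. For larger $|r|$ we use Eq. (12) with $\eta/2$. Together these give

$$
\int e^{-2\eta|r|}\langle|\tilde Z(r)|^2\rangle dr\le Ct^2+CN^2e^{-\epsilon N/t}=o(N^2).
$$

We may therefore replace $Z(r)$ in $T_{\pm t}$ by $N\int\varphi\rho\,e^{-irx}dx$. For fixed $Ny$, it follows that $T_t/N\to2\pi\varphi\rho$ and $T_{-t}/N\to0$, in mean square over $x$ and the ensemble.

Moreover, $\Omega\to1$ by Eq. (6), and $w\to e^{-s}$. Dominated convergence in Eq. (13) gives $A_+/t\to\int\varphi^2/(2\pi\kappa)$ and $A_-/t\to0$. This is Eq. (16).

### C. Times comparable to the Heisenberg time

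Suppose $\theta>0$, and take $\eta=1/N$. Choose a compact interval $I\subset(0,\infty)$ around $\theta$ such that $\vartheta/\rho(x)\notin\mathbb N$ for all $\vartheta\in I$ and $x\in\operatorname{supp}\varphi$. Put $k_N(\vartheta)=N\mathcal K(2\pi N\vartheta)$.

By Eqs. (14) and (15), uniformly on $I$,

$$
k_N(\vartheta)\le C\int\varphi^2+o(1). \tag{17}
$$

The key point is that $k_N$ cannot oscillate rapidly. Consider two times $t=2\pi N\vartheta<t'=2\pi N\vartheta'$ in Eq. (13). The function $\Omega$ is the same for both. By Eq. (7), $w$ changes by at most $C|\vartheta-\vartheta'|e^{-7s/8}$. Plancherel's theorem, with Eqs. (12) and (17), gives

$$
\begin{aligned}
\Big\langle\int|T_t-T_{t'}|^2dx\Big\rangle
&\le C(t'-t)^2y^2N^2\int\varphi_\eta^2+C\int_t^{t'}\langle|Z(r)|^2\rangle dr\\
&\le CN^2(1+N^2y^2)\,|\vartheta-\vartheta'|\Big(\int\varphi^2+o(1)\Big).
\end{aligned}
$$

Consequently,

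$$
|k_N(\vartheta)-k_N(\vartheta')|\le C\,|\vartheta-\vartheta'|^{1/2}\int\varphi^2+o(1). \tag{18}
$$

Every subsequence of $k_N$ thus has a further subsequence that converges uniformly to a Hölder function.

The limit is identified by its time averages. For $\psi\in C_c^\infty(I)$, let $\hat\psi(r)=\int\psi(\vartheta)e^{-2\pi i\vartheta r}d\vartheta$. By (U),

$$
\int\psi\,k_N=\frac1N\Big\langle\sum_{i,j}\varphi(E_i)\varphi(E_j)\,\hat\psi\big(N(E_i-E_j)\big)\Big\rangle
\to\int dx\,\varphi^2\rho\int d\vartheta\,\psi(\vartheta)K_\beta(\vartheta/\rho).
$$

Hence the distribution $\vartheta\mapsto\int\varphi^2\rho\,K_\beta(\vartheta/\rho)dx$ is a function whose $C^{1/2}$ norm is at most $C\int\varphi^2$, and $k_N$ converges to it uniformly.

Letting $\varphi^2$ tend to a point mass shows that $K_\beta$ is itself locally Hölder continuous on $(0,\infty)\setminus\mathbb N$. By Eq. (15), we have also proved $\langle A_+\rangle/t\to\sigma^2$.

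### D. Higher-point SFF

We finish the proof of Eq. (16) for $\theta>0$ by approximating the integrands in Eq. (13) with local observables. By the bound $|w\Omega|\le Ce^{-s/8}$ and dominated convergence, it is enough to work at a fixed value of $Ny$.

First, smooth the sharp lower limit of the integral defining $T_{\pm t}$ over a width $\delta N$. By Eq. (17), this changes $T_{\pm t}/N$ by $O(\sqrt\delta)$ in the $L^2$ norm over $x$ and the ensemble. The result has the form $\sum_j\varphi(E_j)g(N(x-E_j))$, with $g$ a Schwartz function.

Second, replace $G(z)$ in $\ln\Omega$ by $G(z)-G(x+iL/N)$. By (L), this changes $\ln\Omega$ by $O(1/L)$ in $L^p$. Up to a deterministic $o(1)$ term, the new exponent is a linear statistic of $\mathcal X_x$ whose kernel decays as the inverse square of the distance.

Finally, truncate the tails and the large values of these statistics, using (L) and the deterministic bound on $\Omega$. We conclude that $\varphi w\Omega T_{\pm t}/N$ is approximated arbitrarily well, in $L^1$ over $x$ and the ensemble, by bounded continuous local observables $\Psi_\pm(x,\mathcal X_x)$.

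By (U), $A_+/t$ therefore concentrates around its mean, which tends to $\sigma^2$.

For $A_-$ there is an extra phase $e^{-2itx}$. Average the $x$-integral over the shifts $x\to x+q/N$ with $0\le q\le L$. Then (U) gives

$$
\limsup_N\Big\langle\Big|\int e^{-2itx}\Psi_-\,dx\Big|\Big\rangle
\le\int\mathbb E\Big|\frac1L\int_0^Le^{-4\pi i\theta q}\,\Psi_-\big(x,\mathcal X-\rho(x)q\big)dq\Big|\,dx .
$$

By the mean ergodic theorem, the integrand tends to zero as $L\to\infty$, unless $2\theta/\rho(x)$ is an eigenfrequency of the translations of $\mathcal X$. There are at most countably many eigenfrequencies, and $\rho$ is analytic and nonconstant. The exceptional $x$ thus form a null set, and $A_-/t\to0$. This proves Theorem 1. ∎

### E. Removing the filter

Let $\beta\le2$. We prove Theorem 2 by showing that, whenever $t_N/(2\pi N)\to\theta\in[0,\infty]$,

$$
N\mathcal K_c(t_N)\to
\begin{cases}0,&\theta=0,\\[2pt] \int\varphi^2\rho\,K_\beta(\theta/\rho),&0<\theta<\infty,\\[2pt] \int\varphi^2\rho,&\theta=\infty.\end{cases}
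\tag{19}
$$

Since $[0,\infty]$ is compact, convergence along all such sequences implies that the limit is continuous and that the convergence is uniform.

Eq. (10) and Theorem 1, with $\varphi^2$ tending to a point mass, give $0\le K_\beta\le1$. By Eq. (10) again, replacing $\varphi$ by $\varphi_0$ changes $\sqrt{N\mathcal K_c(t)}$ by at most $(\int|\varphi-\varphi_0|^2\rho)^{1/2}+o(1)$, uniformly in $t$.

It is therefore enough to prove Eq. (19) for a set of filters that is dense in $L^2(\rho)$.

For $\theta<\infty$, the set where $\theta/\rho(x)\in\mathbb N$ is locally finite in $(a,b)$. The filters allowed in Theorem 1 are thus dense, and that theorem applies. Bounded sequences $t_N$ are covered by Proposition 2.

For $\theta=\infty$, take $\varphi\in C_c^\infty((a,b))$ and $f=\varphi e^{itx}$. From now on we write $D_f=\mathcal D[(f(E_j))_j]$ and $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$. Eq. (4) with $F=\bar D_f$, together with $\langle D_{f\bar f'}\rangle=0$, gives

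$$
\langle|D_f|^2\rangle=\int\big(|f'|^2+\kappa NV''|f|^2\big)n+\kappa\Big\langle\sum_{i\ne j}|f^{[1]}(E_i,E_j)|^2\Big\rangle .
$$

We have $|f^{[1]}(x,y)|^2\le Ct^2/(1+t^2(x-y)^2)$. Since $t/N\to\infty$ and Sine$_\beta$ has no multiple points, (U) shows that the last term is $o(Nt^2)$. Hence $\langle|D_f|^2\rangle=Nt^2(\int\varphi^2\rho+o(1))$.

Eq. (4) and the Cauchy–Schwarz inequality now give

$$
\operatorname{Var}X[f]\ge\frac{|\int f\bar f'n|^2}{\langle|D_f|^2\rangle}=N\Big(\int\varphi^2\rho+o(1)\Big).
$$

Eq. (10) is the matching upper bound. This proves Theorem 2. ∎

## V. Correlation void

We now prove Theorem 3. Put $c=\kappa N\to\infty$ and $\rho_N=n/N$. The results (L) and (U) are not used in this section. We use instead the weak convergence $\rho_N\to\rho$, which holds whenever $N\beta\to\infty$ [19].

### A. Density of states

**Lemma 4.** If $N\beta\to\infty$ and $\beta\ln N\to0$, then $\rho_N\to\rho$ uniformly on every compact interval $J\subset(a,b)$.

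*Proof.* The identities $\langle D_f\rangle=0$ for $f(x)=x^{2k+1}$ bound all moments of $\rho_N$, by induction on $k$. These moments therefore converge to those of $\rho$.

Let $n_2$ be the two-point function, and put $Y(x,y)=n(x)n(y)-n_2(x,y)$. By Eq. (10),

$$
0\le\int\!\!\int Y(x,y)g(x)\bar g(y)\,dx\,dy=\int|g|^2n-\operatorname{Var}X[g]\le\int|g|^2n. \tag{20}
$$

Let $m_N=\langle S\rangle/N$ and $z=x+i\eta$. The identity $\langle D_f\rangle=0$ for $f=1/(z-\cdot)$, combined with Eq. (20), gives

$$
m_N'=c\Big(m_N^2-V'm_N+\int h_z\rho_N\Big)+O\big(\kappa|\operatorname{Im}m_N|/\eta\big).
$$

Put $d=m_N-m$. By Eq. (3), the expression in parentheses equals $d\,(m_N+m-V')+o(1)$.

Since $\operatorname{Im}m_N<0$, there are constants $\eta_0,c_0>0$ such that $\operatorname{Im}(m_N+m-V')\le-c_0$ for $x\in J$ and $\eta\le\eta_0$. Therefore

$$
-\partial_\eta|d|\le-c_0c\,|d|+o(c)+C\kappa(1+|d|)/\eta .
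$$

At $\eta_0$, weak convergence gives $d=o(1)$. Since $\kappa\ln N\to0$, Gronwall's inequality gives $d=o(1)$ down to $\eta=N^{-M}$ for any fixed $M$, uniformly on $J$.

It remains to remove the smoothing. Translating all levels together shows that

$$
\int g''n=\big\langle X[g]\,(c^2X[V']^2-cX[V''])\big\rangle .
$$

So $\int|n''|\le CN^5$, and both $n$ and $n'$ are bounded by a fixed power of $N$. For large $M$, it follows that $-\pi^{-1}\operatorname{Im}m_N(x+iN^{-M})=\rho_N(x)+o(1)$. ∎

### B. Two-level form factor

For $g\in C_c^\infty((a,b))$ and $\xi=ge^{itx}$, decompose

$$
D_\xi=X[\mathcal T\xi]+Q,\qquad
\mathcal T\xi(x)=\xi'-cV'\xi+\beta\int\xi^{[1]}(x,y)\,n(y)\,dy .
$$

We first estimate the two parts.

**The quadratic part.** We have

$$
\Delta_iQ=\beta\Big(\sum_{j\ne i}\xi^{[1]}(E_i,E_j)-\int\xi^{[1]}(E_i,y)n(y)dy\Big).
$$

The kernel $Y$ is continuous and positive semidefinite, and $Y(x,x)=n(x)^2$. The Cauchy–Schwarz inequality and Eq. (20) give

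$$
n_2(x,y)\le2n(x)n(y),\qquad\Big|\int Y(x,y)h(y)dy\Big|^2\le n(x)^2\int|h|^2n .
$$

Condition on $E_i=x$. Lemma 3 and the first inequality bound the conditional variance of $\Delta_iQ$. The second inequality bounds its conditional mean. Using Lemma 4, we obtain for $t\ge1$

$$
\mathcal E(Q)\le3\beta^2\int\!\!\int|\xi^{[1]}(x,y)|^2n(x)n(y)\,dx\,dy\le Cc^2t. \tag{21}
$$

**The linear part.** Let $Hf(x)={\rm p.v.}\int f(y)(x-y)^{-1}dy$. The integral term of $\mathcal T\xi$ is $2c\,(\xi H\rho_N-H(\xi\rho_N))$. Let $J$ contain $\operatorname{supp}g$ in its interior.

Lemma 4, weak convergence and the $L^2$ boundedness of $H$ give $H\rho_N\to V'/2$ in $L^2(\operatorname{supp}g)$. They also give $H(\xi\rho_N)=-i\pi\xi\rho+o(1)$ in $L^2(\mathbb R)$ as $t\to\infty$. Outside $J$, $H(\xi\rho_N)$ tends to zero uniformly, by the Riemann–Lebesgue lemma. Thus

$$
\mathcal T\xi=i(t+2\pi c\rho)\,\xi+o(c)\qquad\text{in }L^2(\rho_N). \tag{22}
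$$

The same estimates show that $\mathcal T\xi-it\xi=O(c)$ in $L^2(\rho_N)$, uniformly in $t$.

Put $f=\varphi e^{itx}$. By passing to subsequences, it is enough to treat two cases.

**Case 1: $t/c\to\lambda<\infty$.** Take $g=\varphi/(i(\lambda+2\pi\rho))$. Eqs. (10), (21) and (22) show that $\operatorname{Var}(X[f]-D_\xi/c)=o(N)$. By Eq. (4),

$$
\operatorname{Var}X[f]=-\frac1c\int\xi\bar f'n+o(N)=N\int\varphi^2\rho\,\frac{\lambda}{\lambda+2\pi\rho}+o(N).
$$

Since $2\pi c\rho/(t+2\pi c\rho)=\beta/(\beta+2\tau)$, this proves the theorem in this case.

**Case 2: $t/c\to\infty$.** Now $\mathcal Y(t)$ is much smaller than $N$, so an error $o(N)$ in the variance is too large. We work instead with the Hermitian form

$$
\mathcal B(F,F')=\Big\langle\sum_j\Delta_jF\,\overline{\Delta_jF'}\Big\rangle-\operatorname{Cov}(F,F').
$$

By Lemma 3, $0\le\mathcal B(F,F)\le\mathcal E(F)$. Also $\mathcal B(X[f],X[f])=\mathcal Y(t)$.

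Take $\xi=f$. The Cauchy–Schwarz inequality for $\mathcal B$ and the two estimates above give

$$
\mathcal B(D_f,X[f])=it\,\mathcal Y(t)+O\big(c\sqrt{(N+t)\,\mathcal Y(t)}\big).
$$

The error is now proportional to the square root of the small quantity that we want to compute.

The left side can be evaluated exactly. Using Eq. (4) and $\langle D_{|f|^2}\rangle=0$, we find

$$
\begin{aligned}
\mathcal B(D_f,X[f])
&=\kappa\int\!\!\int\frac{f(x)\bar f(y)-f(y)\bar f(x)}{x-y}\,n_2(x,y)\,dx\,dy\\
&=i\kappa\int_{-t}^t\big(|\langle Z(r)\rangle|^2-\mathcal Y(r)\big)dr .
\end{aligned}
$$

Hence, uniformly for $t\ge1$,

$$
t\,\mathcal Y(t)=\kappa\int_{-t}^t\big(|\langle Z(r)\rangle|^2-\mathcal Y(r)\big)dr+O\big(c\sqrt{(N+t)\,\mathcal Y(t)}\big). \tag{23}
$$

By Lemma 4 and Plancherel's theorem, $\int_{-t}^t|\langle Z(r)\rangle|^2dr$ is always $O(N^2)$. As $t\to\infty$, it equals $2\pi N^2(\int\varphi^2\rho^2+o(1))$.

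Since $\mathcal Y\ge0$, Eq. (23) first gives $\mathcal Y(r)\le CcN/r$ for all $r\ge c$. Together with $\mathcal Y\le CN$, this implies

$$
\int_{-t}^t\mathcal Y(r)\,dr\le CcN\big(1+\ln(t/c)\big)=o(N^2),
$$

where we used $\beta\ln t\to0$. It also bounds the error in Eq. (23) by $CcN\sqrt{c/t+\kappa}=o(cN)$. We conclude that

$$
\mathcal Y(t)=(1+o(1))\,\frac{\pi\beta N^2}{t}\int\varphi^2\rho^2
=(1+o(1))\,N\int\varphi^2\rho\,\frac{\beta}{2\tau(x)} .
$$

Since $\tau/\beta\to\infty$ in this case, Theorem 3 follows. ∎

## VI. Discussion

For fixed $\beta$, the bulk SFF at a single time is determined by the local statistics, as long as $\tau$ avoids the positive integers. Its limiting distribution is exponential, so it does not self-average, in agreement with Prange's observation [20]. The 4-point SFF is asymptotically twice the square of the 2-point SFF.

The excluded times have a simple origin. After the substitution $w=e^{-s/2}W$, the equation for $w$ is the radial Coulomb equation. Its bound states occur exactly at $\tau=1,2,\dots$, which are the Bragg frequencies of the level lattice.

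In the nonergodic phase, Theorem 3 confirms the time scale $\tau_{\rm R}\sim\beta$ of Ref. [2]. With the threshold $b_2(\tau_{\rm R})=\ln3-1$ used there, it gives $\tau_{\rm R}\approx4.57\,\beta$. The function $\beta/(\beta+2\tau)$ has the same initial slope as $b_2^{\rm GOE}(\tau/\beta)$, but its decay exponent is $1$ for every $0<\gamma<1$. Correlations in the void are thus parametrically stronger than independent GOE blocks would produce.

We have not treated the disconnected part of the unfiltered SFF, which depends on the spectral edges. For $\beta>2$, we have also not treated the edges or the energies where $\tau$ is an integer. The latter restriction cannot be dropped from the local bounds in general, since $K_4$ already diverges at $\tau=1$.
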